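\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Averaged proximal reflected gradient method without monotonicity:\\ the exact convergence region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang, Li and Yang proved that the averaged proximal reflected gradient (aPRG) method solves monotone mixed variational inequalities with an $L$-Lipschitz operator when the step size satisfies $\tau<1/L$. We replace monotonicity by the weak Minty condition with parameter $\rho\ge0$, keep an arbitrary convex nonsmooth term, and determine all admissible step sizes. The method converges on every such problem if and only if
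\[
\tau L+\frac{\rho}{\tau}\,(2+\tau L)^2\le 1 .
\]
Outside this region it cycles on a linear complementarity problem over a polyhedral cone in $\R^4$. We also obtain the exact region for every averaging weight above $1/2$, and for every weight when $\rho=0$. With a small weight, the same iteration covers the whole range $\rho<1/L$, using one operator value and one proximal step per iteration. In the interior of these regions, an explicit step size rule removes the need to know $L$.
\end{abstract}

\section{Introduction}

We study the mixed variational inequality
\begin{equation}\label{VI}
\text{find } x^\star\in\R^q \ \text{ such that }\ g(x)-g(x^\star)+\ip{F(x^\star)}{x-x^\star}\ge0\quad\forall x\in\R^q .
\end{equation}
Its solution set $\cS$ is the set of zeros of $T:=F+\partial g$. For given constants $L>0$ and $\rho\ge0$, our assumptions are:
\begin{itemize}
\item (C1) $g:\R^q\to(-\infty,+\infty]$ is proper, closed and convex;
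\item (C2) $F:\R^q\to\R^q$ is $L$-Lipschitz;
\item (C3) the set $\cS_\rho$ of points $x^\star\in\cS$ satisfying
\begin{equation}\label{WM}
\ip{v}{y-x^\star}\ge-\rho\|v\|^2\qquad\text{for all } y\in\R^q,\ v\in T(y),
\end{equation}
is nonempty.
\end{itemize}
An operator that is Lipschitz only on $\dom g$ is also covered. It extends to $\R^q$ with the same constant by Kirszbraun's theorem, and the extension does not affect (C3).

Inequality \eqref{WM} is the \emph{weak Minty condition} \cite{DDJ,PLPFC}. If $F$ is monotone, or if $F$ is pseudomonotone and $g=\iota_C$ is the indicator function of a closed convex set, then $\cS_0=\cS$. If $T$ is $\rho$-cohypomonotone, that is, $\ip{v-v'}{y-y'}\ge-\rho\|v-v'\|^2$ on its graph, then $\cS_\rho=\cS$. The case $\rho>0$ includes classes of constrained nonconvex-nonconcave saddle point problems \cite{AKW}.

\subsection{Related methods}
Chang, Li and Yang \cite{CLY} analyzed the averaged proximal reflected gradient (aPRG) method
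\begin{equation}\label{aPRG}
x_{n+1}=\tfrac12x_n+\tfrac12\prox_{\tau g}\bigl(x_n-\tau F(2x_n-x_{n-1})\bigr),\qquad x_{-1}=x_0 .
\end{equation}
Their main result \cite[Theorem 3.1]{CLY} says that $\{x_n\}$ converges to a solution if $F$ is monotone, $\cS\neq\emptyset$ and $\tau L<1$.

Scheme \eqref{aPRG} is the case $\psi=2$ of Malitsky's golden ratio algorithm (GRAAL) \cite{Mal}. The original analysis of GRAAL requires $1<\psi\le(1+\sqrt5)/2$ and $\tau L\le\psi/2$, and Malitsky noted that a Minty condition can replace monotonicity. Alacaoglu, B\"ohm and Malitsky \cite{ABM} identified GRAAL as an averaged reflected gradient method and treated $\psi=2$ for $g=\iota_C$. They also analyzed an adaptive GRAAL for unconstrained weak Minty problems. Tran-Dinh and Nguyen-Trung \cite{TN} allowed $\psi<1+\sqrt3$ for star-monotone $F$. For monotone $F$, Soe, Tam and Vetrivel \cite{STV} showed that $1<\psi<3$ is the largest possible interval, and proved convergence when
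\begin{equation}\label{STVbound}
\tau L<\frac{\psi(2+2\psi-\psi^2)}{2(\psi+1)}\quad(\psi\le1+\sqrt2),\qquad
\tau L<\frac{\psi(3-\psi)}{2(\psi-1)^2}\quad(\psi>1+\sqrt2).
\end{equation}

Constrained problems with $\rho>0$ have been solved by other methods. Cai and Zheng \cite{CZ} gave a single-call method for $\rho L<1/(12\sqrt3)$, and Pethick et al.\ \cite{PLPFC} an extragradient method for $\rho L<1/2$. Alacaoglu, Kim and Wright \cite{AKW} reached $\rho L<1$ by approximating the resolvent of $T$ in an inner loop. Pethick, Mavrothalassitis and Cevher \cite{PMC} removed a logarithmic factor from the cost of this approach. For $g=0$, the optimistic gradient method was analyzed by B\"ohm \cite{Boh} for $\rho L<1/2$. Its exact threshold $\rho L=1$ was recently found in \cite{ETL}, in a setting that excludes projections.

\subsection{Motivation and Contributions}
These results leave open whether \eqref{aPRG} tolerates any $\rho>0$ when $g\ne0$, and which step sizes are then admissible. We answer both questions, and we also consider a general averaging weight $\alpha\in(0,1)$ in place of $1/2$.
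\begin{itemize}
\item[(i)] Scheme \eqref{aPRG} converges on all problems satisfying (C1)--(C3) \emph{if and only if}
\begin{equation}\label{region}
\tau L+\frac\rho\tau(2+\tau L)^2\le1
\end{equation}
(Theorem \ref{th:main} and Corollary \ref{cor:exact}). Here convergence means that the residual tends to zero. The iterates themselves converge whenever $\cS_\rho=\cS$. The case $\rho=0$ contains \cite[Theorem 3.1]{CLY} and adds the endpoint $\tau=1/L$.
\item[(ii)] We find the exact region for all $\alpha\ge1/2$ and $\rho\ge0$, and for all $\alpha$ when $\rho=0$.
\item[(iii)] For $\tau=1/L$ and $\alpha<(1-\rho L)/7$ we obtain convergence for every $\rho<1/L$, with no inner loop. For a suitable $\alpha$, residual $\varepsilon$ is reached in $O((1-\rho L)^{-2}\varepsilon^{-2})$ iterations. The restriction on $\alpha$ is necessary up to the factor $7$.
\item[(iv)] Apart from the boundary of the region, convergence persists under an explicit rule that estimates $L$.
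\end{itemize}
Our Lyapunov function builds on those of \cite{Mal,CLY,STV}. From \cite[Lemma 3.3]{CLY} we take the idea of allowing a negative term and recovering nonnegativity from the solution property. To use \eqref{WM}, which concerns only the sum $F+\partial g$, we add a Bregman distance of $g$.

\subsection{Organization}
Section \ref{sec:pre} fixes notation. Section \ref{sec:main} proves convergence with a fixed step size, and Section \ref{sec:adp} treats adaptive step sizes. Section \ref{sec:ex} constructs the cycles that prove necessity. Section \ref{sec:con} lists what remains open.

\section{Assumptions and Preliminaries}\label{sec:pre}
Conditions (C1)--(C3) hold throughout Sections \ref{sec:main} and \ref{sec:adp}. We write $P_C$ and $\cN_C$ for the projection onto a closed convex set $C$ and its normal cone. For $\alpha\in(0,1)$ we put
\[
\beta=1-\alpha,\qquad b=2-\alpha,\qquad c=1-\tfrac32\alpha,\qquad m=\max\{\alpha^2,\beta^2\}.
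\]
Direct expansion gives
\begin{equation}\label{ids}
bc=2\beta^2-\tfrac12\alpha^2,\qquad \tfrac98\beta^2-c=\tfrac18(1-3\alpha)^2 .
\end{equation}
The first fact below is standard convex analysis.

\begin{fact}\label{f:prox}
We have $y=\prox_{\tau g}(x)$ if and only if $(x-y)/\tau\in\partial g(y)$. The operator $\partial g$ is monotone and has a closed graph, and $g$ is bounded below on bounded sets.
\end{fact}

\begin{fact}\label{f:quad}
Let $Q(d,d')=a_1\|d\|^2+a_2\ip{d}{d'}+a_3\|d'\|^2$. With $Q_\pm=a_1\pm a_2+a_3$ and $p=(a_1-a_3)/2$,
\[
Q(d,d')=\tfrac14Q_+\|d+d'\|^2+\tfrac14Q_-\|d-d'\|^2+p\bigl(\|d\|^2-\|d'\|^2\bigr).
\]
For scalar arguments, $Q_\pm=Q(1,\pm1)$ and $2p=Q(1,0)-Q(0,1)$.
\end{fact}

\begin{fact}\label{f:angle}
If $\gamma\ge0$ and $\ip{Y}{Z}\le\gamma\|Y\|\|Z\|$, then $\|Y-d\|^2+\|Z-d\|^2\ge(1-\gamma)\|d\|^2$ for all $d$.
\end{fact}
Fact \ref{f:quad} follows by comparing coefficients. In Fact \ref{f:angle} we have $\|Y+Z\|^2\le(1+\gamma)(\|Y\|^2+\|Z\|^2)$, so the left side is at least
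$\frac{1}{1+\gamma}\|Y+Z\|^2-2\ip{Y+Z}{d}+2\|d\|^2\ge(1-\gamma)\|d\|^2$.

\section{Averaged proximal reflected gradient method}\label{sec:main}

\begin{algo}[aPRG with weight $\alpha$]\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Take $\alpha\in(0,1)$, step sizes $\tau_n>0$ and $x_0\in\R^q$. Put $y_0=x_0$ and $n=0$.
\item[Step 1.] Compute
\[
y_{n+1}=\prox_{\tau_ng}\bigl(x_n-\tau_nF(y_n)\bigr),\qquad x_{n+1}=(1-\alpha)x_n+\alpha y_{n+1}.
\]
\item[Step 2.] Increase $n$ by one and repeat Step 1.
\end{description}
\end{algo}

For $\alpha=1/2$ and $\tau_n\equiv\tau$ this is \eqref{aPRG}. In general it is GRAAL with $\psi=1/\beta$. We state our conditions in terms of a normalized step size $\ell>0$ and the number
\[
\sigma:=\rho L/\ell .
\]
For a fixed step size we take $\ell=\tau L$, so that $\sigma=\rho/\tau$. The two conditions are
\begin{align}
&\sigma(1+\alpha\ell)^2+\max\{\alpha^2,(1-\alpha)^2\}\,\ell\le1-\tfrac32\alpha,\tag{A}\label{A}\\
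&\ell=1\quad\text{and}\quad 7\alpha<1-\rho L.\tag{B}\label{B}
\end{align}

\begin{rem}[Special cases of \eqref{A}]\leavevmode
\begin{itemize}
\item[(i)] For $\alpha=1/2$, condition \eqref{A} is \eqref{region}, that is, $\rho L\le\ell(1-\ell)/(2+\ell)^2$. The right side has maximum $1/24$, attained at $\ell=2/5$.
\item[(ii)] For $\rho=0$, it reads
\[
\tau L\le\frac{\psi(3-\psi)}{2\max\{1,(\psi-1)^2\}} .
\]
This bound is larger than \eqref{STVbound} for $1<\psi<1+\sqrt2$ and equals it for the remaining $\psi$.
\end{itemize}
\end{rem}

\subsection{Basic properties of the iterates}
To prepare for Section \ref{sec:adp}, in this subsection we only assume
\begin{equation}\label{steps}
\tau_n\ge\tau_{n+1}\ge\ell/L\qquad(n\ge0).
\end{equation}
For $n\ge1$ define
\begin{gather*}
d_n=y_n-x_{n-1},\qquad e_n=y_n-y_{n-1},\qquad \xi_n=-d_n/\tau_{n-1}-F(y_{n-1}),\\
v_n=F(y_n)+\xi_n,\qquad w_n=\tau_nv_n,\qquad \phi_n=w_n+d_n .
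\end{gather*}
By Fact \ref{f:prox}, $\xi_n\in\partial g(y_n)$. Thus $v_n\in T(y_n)$ is a computable residual. The definitions give
\begin{gather}
x_n=x_{n-1}+\alpha d_n=y_n-\beta d_n,\qquad e_{n+1}=d_{n+1}-\beta d_n,\label{rel1}\\
\tau_n(\xi_{n+1}-\xi_n)=-d_{n+1}-w_n,\label{rel2}\\
\phi_n=\tau_n\bigl(F(y_n)-F(y_{n-1})\bigr)+(1-\tau_n/\tau_{n-1})d_n.\label{rel3}
\end{gather}
Fix $x^\star\in\cS_\rho$. Since $\rho\le\sigma\tau_n$, inequality \eqref{WM} yields
\begin{equation}\label{WMn}
\ip{w_n}{y_n-x^\star}\ge-\sigma\|w_n\|^2 .
\end{equation}

Let $\nu\ge1$ and $\kappa>0$ be parameters, to be chosen in Lemma \ref{lem:par}. Set
\[
K=(\kappa+\sigma)\ell^2+\frac{\nu^2}{4\kappa},\qquad I=\frac{\nu\sigma}{\kappa},\qquad J=\sigma+\frac{\sigma^2}{\kappa},
\]
and
\begin{equation}\label{Qp}
\begin{gathered}
Q_+=K\alpha^2+I\alpha+J-c,\qquad Q_-=Kb^2-Ib+J-b\bigl(2\nu-\tfrac12\bigr),\\
2p=J-I\beta-K\alpha b+\nu\alpha-\tfrac12\alpha .
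\end{gathered}
\end{equation}
Our Lyapunov function is
\begin{equation}\label{E}
E_n=\frac1{2\alpha}\|x_n-x^\star\|^2+\tau_nD_n+(\kappa+\sigma)\|\phi_n\|^2+p\|d_n\|^2,
\end{equation}
where $D_n=g(x^\star)-g(y_n)-\ip{\xi_n}{x^\star-y_n}$. Because $\xi_n\in\partial g(y_n)$ and $x^\star$ solves \eqref{VI},
\begin{equation}\label{Dbound}
0\le D_n\le\ip{\xi_n+F(x^\star)}{y_n-x^\star}.
\end{equation}

\begin{lem}\label{lem:desc}
For all $n\ge1$,
\begin{equation}\label{desc}
E_{n+1}\le E_n+\tfrac14Q_+\|d_n+d_{n+1}\|^2+\tfrac14Q_-\|d_n-d_{n+1}\|^2-R_n,
\end{equation}
where
\[
R_n=\kappa\Bigl\|\phi_n+\frac{2\sigma d_n+\nu e_{n+1}}{2\kappa}\Bigr\|^2+(\kappa+\sigma)\bigl(\ell^2\|e_{n+1}\|^2-\|\phi_{n+1}\|^2\bigr).
\]
\end{lem}
\begin{proof}
Write $d=d_n$, $d'=d_{n+1}$, $e=e_{n+1}$, $w=w_n$, and let $V_n$ be the sum of the first two terms in \eqref{E}. By \eqref{rel1} and $x_n=y_{n+1}-d'$,
\[
\frac1{2\alpha}\bigl(\|x_{n+1}-x^\star\|^2-\|x_n-x^\star\|^2\bigr)=\ip{d'}{y_{n+1}-x^\star}-\frac b2\|d'\|^2 .
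\]
The inequality $g(y_n)-g(y_{n+1})\le\ip{\xi_n}{y_n-y_{n+1}}$ gives $D_{n+1}-D_n\le\ip{\xi_{n+1}-\xi_n}{y_{n+1}-x^\star}$. Using $\tau_{n+1}\le\tau_n$, $D_{n+1}\ge0$ and \eqref{rel2}, we get
\[
\tau_{n+1}D_{n+1}-\tau_nD_n\le-\ip{d'+w}{y_{n+1}-x^\star}.
\]
We add the two displays, substitute $y_{n+1}=y_n+e$ and apply \eqref{WMn}:
\[
V_{n+1}-V_n\le\sigma\|w\|^2-\ip we-\tfrac b2\|d'\|^2 .
\]
Monotonicity of $\partial g$ and \eqref{rel2} give $0\le-\ip{d'+w}{e}$. Adding $\nu-1$ times this inequality and using $w=\phi_n-d$ yields
\[
V_{n+1}-V_n\le\sigma\|\phi_n-d\|^2-\nu\ip{\phi_n-d}{e}-(\nu-1)\ip{d'}{e}-\tfrac b2\|d'\|^2 .
\]
Now add $(\kappa+\sigma)(\|\phi_{n+1}\|^2-\|\phi_n\|^2)+p(\|d'\|^2-\|d\|^2)$ to both sides. On the right, the terms containing $\phi_n$ are $-\kappa\|\phi_n\|^2-\ip{\phi_n}{2\sigma d+\nu e}$. Completing this square gives
\[
E_{n+1}-E_n\le Q(d,d')-p\bigl(\|d\|^2-\|d'\|^2\bigr)-R_n,
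\]
where, with $e=d'-\beta d$,
\[
Q(d,d')=J\|d\|^2+(I+\nu)\ip de+K\|e\|^2-(\nu-1)\ip{d'}{e}-\tfrac b2\|d'\|^2 .
\]
The numbers $Q(1,1)$, $Q(1,-1)$ and $Q(1,0)-Q(0,1)$ equal $Q_+$, $Q_-$ and $2p$ in \eqref{Qp}. Fact \ref{f:quad} finishes the proof.
\end{proof}

The coefficient $p$ may be negative. The next lemma chooses $\nu$ and $\kappa$ so that $Q_\pm\le0$ and $E_n$ still controls the iterates.

\begin{lem}\label{lem:par}
\begin{itemize}
\item[(i)] Under \eqref{A}, let $\nu=m/\alpha^2$ and $\kappa=(\nu\alpha+2\sigma)/(2\alpha\ell)$. Then
\[
Q_+=\sigma(1+\alpha\ell)^2+m\ell-c\le0,\qquad Q_-/b^2\le Q_+/\alpha^2,
\]
and the last inequality is strict if $\rho>0$. Moreover, there is a constant $c_0>0$ with
\[
E_n\ge\tfrac1{2\alpha}\|y_n-x^\star-\beta\phi_n\|^2+c_0\|\phi_n\|^2\qquad(n\ge1).
\]
\item[(ii)] Under \eqref{B}, let $\nu=1/\alpha$ and $\kappa=1/(2\alpha)$. Then $Q_-\le Q_+\le-(1-\rho L-7\alpha)<0$ and $-1\le p\le0$. Moreover, $E_n\ge\frac1{9\alpha}\|x_n-x^\star\|^2$ for $n\ge1$.
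\end{itemize}
In both cases $E_n\ge0$, and if $\{E_n\}$ is bounded, then so are $\{x_n\}$, $\{y_n\}$ and $\{\xi_n\}$.
\end{lem}
\begin{proof}
Put $u=y_n-x^\star$.

(i) The choice of $\kappa$ gives
\[
Q_++c=\sigma+\sigma\alpha^2\ell^2+\kappa\alpha^2\ell^2+\frac{(\nu\alpha+2\sigma)^2}{4\kappa}
=\sigma+\sigma\alpha^2\ell^2+\alpha\ell(\nu\alpha+2\sigma),
\]
which is the stated formula. By \eqref{ids},
\[
\frac{Q_+}{\alpha^2}-\frac{Q_-}{b^2}=I\Bigl(\frac1\alpha+\frac1b\Bigr)+J\Bigl(\frac1{\alpha^2}-\frac1{b^2}\Bigr)+\frac{2(m-\beta^2)}{b\alpha^2}.
\]
This is nonnegative since $b>\alpha$, and it is positive if $\sigma>0$. Again by \eqref{ids} and \eqref{Qp},
\[
p=\frac{\nu\alpha+I}{2}+\frac{J-\beta^2}{\alpha}-\frac{b}{2\alpha}Q_+\ \ge\ \frac\sigma\alpha-\frac{\beta^2}{2\alpha}.
\]
Since $x_n-x^\star=u-\beta d_n$ and $D_n\ge0$, it follows that
\[
E_n\ge\frac1{2\alpha}\|u\|^2-\frac\beta\alpha\ip u{d_n}+\frac\sigma\alpha\|d_n\|^2+\kappa\|\phi_n\|^2 .
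\]
From \eqref{WMn}, $w_n=\phi_n-d_n$ and $\alpha+\beta=1$ we get
\[
-\ip u{d_n}\ge-\ip u{\phi_n}-\sigma\|\phi_n-d_n\|^2\ge-\ip u{\phi_n}-\frac\sigma\alpha\|\phi_n\|^2-\frac\sigma\beta\|d_n\|^2 .
\]
This proves the lower bound with $c_0=\kappa-\beta^2/(2\alpha)-\beta\sigma/\alpha^2$.

It remains to check that $c_0>0$. Condition \eqref{A} and \eqref{ids} imply $\alpha<2/3$ and $\sigma+m\ell\le c\le\frac98m$. Hence $\ell\le\frac98$ and, by the arithmetic-geometric mean inequality, $\sigma\ell\le\frac{81}{256}m<\frac m3$. As $2\alpha^2\ell\kappa\ge m$,
\[
2\alpha^2\ell c_0\ge m-\alpha\beta^2\ell-2\beta\sigma\ell\ge m\bigl(1-\tfrac98\alpha-\tfrac23\beta\bigr)=m\bigl(\tfrac13-\tfrac{11}{24}\alpha\bigr)>0 .
\]

(ii) Here $\sigma=\rho L<1$, $\alpha<1/7$, $K=1/\alpha+\sigma$, $I=2\sigma$ and $J=\sigma+2\alpha\sigma^2$. Substitution in \eqref{Qp} gives
\begin{gather*}
Q_+=\sigma-1+\alpha\bigl(\tfrac52+2\sigma+2\sigma^2+\alpha\sigma\bigr),\qquad
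Q_-=\sigma\beta^2-1+\alpha\bigl(\tfrac12+2\sigma^2\bigr),\\
2p=-1-\sigma(1-\alpha^2)+\alpha\bigl(\tfrac12+2\sigma^2\bigr),
\end{gather*}
and the claims on $Q_\pm$ and $p$ follow.

Since $-F(x^\star)\in\partial g(x^\star)$, monotonicity of $\partial g$ and (C2) give $-\ip{v_n}{u}\le L\|u\|^2$. By \eqref{WM} we also have $-\ip{v_n}u\le\rho\|v_n\|^2$. Taking the geometric mean of these bounds shows that $\ip{-w_n}{u}\le\gamma\|w_n\|\|u\|$ with $\gamma=\sqrt{\rho L}$. Fact \ref{f:angle} with $Y=u/\beta$, $Z=-w_n$ and $d=d_n$ now gives
\[
\beta^{-2}\|x_n-x^\star\|^2+\|\phi_n\|^2\ge(1-\gamma)\|d_n\|^2\ge\tfrac12(1-\rho L)\|d_n\|^2\ge\tfrac72\alpha\|d_n\|^2 .
\]
Therefore $W:=\frac1{2\alpha}(\|x_n-x^\star\|^2+\|\phi_n\|^2)$ satisfies $W\ge\frac74\beta^2\|d_n\|^2\ge\frac97\|d_n\|^2$. Hence $E_n\ge W-\|d_n\|^2\ge\frac29W$, as required.

Finally, a bound on $\{E_n\}$ bounds $\{y_n\}$ in case (i) and $\{x_n\}$ in case (ii). By $x_n=\beta x_{n-1}+\alpha y_n$, either sequence is bounded if the other is. Then $\{\xi_n\}$ is bounded by its definition and \eqref{steps}.
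\end{proof}

\subsection{Convergence results}

\begin{theorem}\label{th:main}
Run Algorithm \ref{alg} with $\tau_n\equiv\tau$, and suppose that \eqref{A} or \eqref{B} holds with $\ell=\tau L$.
\begin{itemize}
\item[(i)] The iterates are bounded, $x_n-y_n\to0$, $v_n\to0$, and every cluster point solves \eqref{VI}.
\item[(ii)] If some cluster point lies in $\cS_\rho$, then $\{x_n\}$ and $\{y_n\}$ converge to it. In particular, they converge to a solution whenever $\cS_\rho=\cS$.
\item[(iii)] If \eqref{A} holds strictly or \eqref{B} holds, then $\sum_n\|v_n\|^2<\infty$, and so $\min_{1\le n\le N}\|v_n\|=o(N^{-1/2})$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $\nu,\kappa$ as in Lemma \ref{lem:par}. By \eqref{rel3}, $\|\phi_n\|\le\ell\|e_n\|$, so both terms of $R_n$ are nonnegative. Lemmas \ref{lem:desc} and \ref{lem:par} show that $\{E_n\}$ is nonincreasing and nonnegative, that $\{x_n\}$, $\{y_n\}$, $\{\xi_n\}$ are bounded, and that
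\begin{equation}\label{sum}
\sum_{n\ge1}\bigl(|Q_+|\,\|d_n+d_{n+1}\|^2+|Q_-|\,\|d_n-d_{n+1}\|^2+R_n\bigr)<\infty .
\end{equation}
We first prove that $d_n\to0$.

\emph{Case 1: \eqref{A} holds strictly or \eqref{B} holds.} Then $Q_\pm<0$, so $\sum_n\|d_n\|^2<\infty$. Assertion (iii) follows, since
\begin{equation}\label{res}
\tau\|v_{n+1}\|=\|\phi_{n+1}-d_{n+1}\|\le(1+\ell)\|d_{n+1}\|+\ell\|d_n\| .
\end{equation}

\emph{Case 2: equality holds in \eqref{A} and $\rho>0$.} Then $Q_-<0$, so $d_{n+1}-d_n\to0$. For each fixed $k$, \eqref{rel1} gives $x_{n+k}-x_n-\alpha kd_n\to0$. Thus $\limsup_n\|d_n\|\le2\sup_n\|x_n\|/(\alpha k)$. Letting $k\to\infty$ gives $d_n\to0$.

\emph{Case 3: equality holds in \eqref{A} and $\rho=0$.} Now $\nu/(2\kappa)=\ell$. Since $R_n\to0$, we have $\phi_n+\ell e_{n+1}\to0$ and $\ell\|e_n\|-\|\phi_n\|\to0$. Hence $\|e_{n+1}\|-\|e_n\|\to0$. Also, by \eqref{rel2}, the vectors $a_n:=\tau\xi_n+d_n-\ell y_n$ satisfy $a_{n+1}-a_n=-\phi_n-\ell e_{n+1}\to0$.

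Suppose that $\|e_{n_j}\|\to\varepsilon>0$ along a subsequence. By a diagonal argument we may assume that $(y_{n_j+k},d_{n_j+k},\xi_{n_j+k})\to(\bar y_k,\bar d_k,\bar\xi_k)$ for every $k\ge0$. These limits are bounded in $k$, and $\bar\xi_k\in\partial g(\bar y_k)$. For some vector $a$ independent of $k$ they satisfy
\[
\tau\bar\xi_k=\ell\bar y_k-\bar d_k+a,\qquad
\bar e_{k+1}:=\bar y_{k+1}-\bar y_k=\bar d_{k+1}-\beta\bar d_k,\qquad \|\bar e_{k+1}\|=\varepsilon .
\]
The subgradient inequalities $\ip{\bar\xi_k}{\bar e_{k+1}}\le g(\bar y_{k+1})-g(\bar y_k)\le\ip{\bar\xi_{k+1}}{\bar e_{k+1}}$ imply
\begin{align*}
\alpha\tau\bigl(g(\bar y_{k+1})-g(\bar y_k)\bigr)&\le\tau\ip{\bar\xi_{k+1}-\beta\bar\xi_k}{\bar e_{k+1}}\\
&=\alpha\bigl\langle\tfrac\ell2(\bar y_{k+1}+\bar y_k)+a,\ \bar e_{k+1}\bigr\rangle-\bigl(1-\tfrac{b\ell}2\bigr)\varepsilon^2 .
\end{align*}
So the function $G(y)=\tau g(y)-\frac\ell2\|y\|^2-\ip ay$ satisfies $G(\bar y_{k+1})\le G(\bar y_k)-(1-b\ell/2)\varepsilon^2/\alpha$. By \eqref{A} and \eqref{ids}, $b\ell\le bc/m<2$. Thus $G(\bar y_k)\to-\infty$ along a bounded sequence, which contradicts Fact \ref{f:prox}. Hence $e_n\to0$, and $d_{n+1}=\beta d_n+e_{n+1}$ gives $d_n\to0$.

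In all cases, \eqref{rel1} and \eqref{res} now give $x_n-y_n\to0$, $v_n\to0$ and $\phi_n\to0$. The graph of $T$ is closed, so (i) follows. For (ii), let $x^\star\in\cS_\rho$ be a cluster point and use it in \eqref{E}. By \eqref{Dbound}, $E_n\to0$ along a subsequence, and hence along the whole sequence by monotonicity. Then $\frac1{2\alpha}\|x_n-x^\star\|^2\le E_n+|p|\,\|d_n\|^2\to0$.
\end{proof}

Under \eqref{B} the rate can be made explicit.

\begin{cor}\label{cor:rate}
Let $\delta:=1-\rho L>0$, $\tau_n\equiv1/L$ and $\alpha=\delta/14$. For every $x^\star\in\cS_\rho$ and $N\ge1$,
\[
\min_{2\le n\le N+1}\|v_n\|\le\frac{41\,L\,\|x_0-x^\star\|}{(1-\rho L)\sqrt N}.
\]
\end{cor}
\begin{proof}
Put $r=\|x_0-x^\star\|$ and $\tau=1/L$. Since $Q_\pm\le-\delta/2$ and $R_n\ge0$, inequalities \eqref{desc} and \eqref{res} give
\[
\tau^2\|v_{n+1}\|^2\le5\bigl(\|d_n\|^2+\|d_{n+1}\|^2\bigr)\le\frac{20}\delta(E_n-E_{n+1}).
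\]
The vectors $y_1-x^\star$ and $\tau(\xi_1+F(x^\star))$ have a nonnegative inner product. Their sum is $x_0-x^\star-\tau(F(x_0)-F(x^\star))$, whose norm is at most $2r$. Hence $\|y_1-x^\star\|\le2r$ and, by \eqref{Dbound}, $\tau D_1\le\frac14(2r)^2=r^2$. Consequently $\|x_1-x^\star\|\le(1+\alpha)r$ and $\|\phi_1\|\le\|e_1\|\le3r$. As $p\le0$,
\[
E_1\le\Bigl(\frac{(1+\alpha)^2}{2\alpha}+1+\frac9{2\alpha}+9\Bigr)r^2\le\frac{6r^2}\alpha=\frac{84r^2}\delta .
\]
Summation gives $\sum_{n\ge2}\|v_n\|^2\le1680L^2r^2/\delta^2$, and $1680<41^2$.
\end{proof}

Residual $\varepsilon$ therefore costs $O(\delta^{-2}\varepsilon^{-2})$ evaluations of $F$ and of the proximal map. The two-loop bound in \cite[Corollary 3.2]{AKW} has order $\delta^{-3}\varepsilon^{-2}$ up to logarithms, although it allows any maximally monotone operator in place of $\partial g$.

\section{Adaptive step sizes for aPRG}\label{sec:adp}
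The constant $L$ can be replaced by local estimates through the familiar nonincreasing rule
\begin{equation}\label{rule}
\tau_n=\min\Bigl\{\tau_{n-1},\ \frac{\ell\,\|y_n-y_{n-1}\|}{\|F(y_n)-F(y_{n-1})\|}\Bigr\}\qquad(n\ge1),
\end{equation}
where the quotient is read as $+\infty$ if its denominator vanishes. B\"ohm \cite{Boh} used a rule of this type for an extragradient method on unconstrained weak Minty problems. We require $\tau_0\ge\ell/L$. For example, one may take $\tau_0=\ell\|x-x'\|/\|F(x)-F(x')\|$ for any two points with $F(x)\ne F(x')$.

\begin{theorem}\label{th:adp}
Suppose that $\alpha$, $\ell$ and $\sigma=\rho L/\ell$ satisfy \eqref{A} strictly or satisfy \eqref{B}. Then all conclusions of Theorem \ref{th:main} hold for Algorithm \ref{alg} with the step sizes \eqref{rule} and $\tau_0\ge\ell/L$.
\end{theorem}
\begin{proof}
By (C2) and induction, \eqref{steps} holds. Thus Lemmas \ref{lem:desc} and \ref{lem:par} apply, and $\epsilon_n:=1-\tau_n/\tau_{n-1}\in[0,1)$ tends to zero. By \eqref{rel3} and \eqref{rule},
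\begin{equation}\label{phiadp}
\|\phi_{n+1}\|\le\ell\|e_{n+1}\|+\epsilon_{n+1}\|d_{n+1}\| .
\end{equation}
Since $\|e_{n+1}\|\le\|d_n\|+\|d_{n+1}\|$, there is a constant $c_1$ with $R_n\ge-c_1\epsilon_{n+1}(\|d_n\|^2+\|d_{n+1}\|^2)$. Let $c_2=\min\{-Q_+,-Q_-\}>0$. For all large $n$, \eqref{desc} gives
\[
0\le E_{n+1}\le E_n-\tfrac14c_2\bigl(\|d_n\|^2+\|d_{n+1}\|^2\bigr).
\]
Hence the iterates are bounded and $\sum_n\|d_n\|^2<\infty$. By \eqref{phiadp} and $v_n=(\phi_n-d_n)/\tau_n$, the sequences $\{\phi_n\}$ and $\{v_n\}$ are square summable too. The last paragraph of the proof of Theorem \ref{th:main} needs only eventual monotonicity of $\{E_n\}$, and it gives the remaining claims.
\end{proof}

For $\rho=0$ and $\alpha=1/2$, every $\ell<1$ is admissible. For $\rho>0$, the choice of $\alpha$ and $\ell$ needs only an upper bound on the product $\rho L$.

\section{Examples showing that the region is exact}\label{sec:ex}

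\begin{theorem}\label{th:cycle}
Let $\alpha\in(0,1)$, $\tau,L>0$ and $\rho\ge0$, and put $\ell=\tau L$ and $\sigma=\rho/\tau$. Suppose that at least one of the inequalities
\begin{equation}\label{nec}
\sigma(1+\alpha\ell)^2+\alpha^2\ell\le c,\qquad \beta^2\ell\le c
\end{equation}
fails. Then there are a problem satisfying (C1)--(C3) and a point $x_0$ with the following properties: $g$ is the indicator function of a polyhedral cone, $\cS=\cS_\rho=\{0\}$, and Algorithm \ref{alg} with $\tau_n\equiv\tau$ generates a periodic sequence $\{y_n\}_{n\ge1}$ of nonzero points. One can take $q\le5$. If the first inequality fails, one can take $q=4$ and $F$ linear.
\end{theorem}

The proof occupies the next three subsections.

\subsection{Reductions}
For $g=\iota_C$, replacing $F$ by $F/\tau$ turns a problem with constants $(\ell,\sigma)$ and step size $1$ into one with constants $(L,\rho)$ and step size $\tau$. The iterates do not change. We therefore take $\tau=1$.

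It suffices to construct a polyhedral cone $C$ and an operator $F$ with Lipschitz constant less than $\ell$ and $\cS=\cS_\sigma=\{0\}$, together with periodic sequences $y_n\in C\setminus\{0\}$ and $d_n$ ($n\ge0$) such that
\begin{equation}\label{orbit}
y_{n+1}-y_n=d_{n+1}-\beta d_n,\qquad -d_{n+1}-F(y_n)\in\cN_C(y_{n+1}).
\end{equation}
Indeed, $x_n:=y_n-\beta d_n=y_{n+1}-d_{n+1}$ and $y_n$ then obey Step 1 of Algorithm \ref{alg}.

One more coordinate provides the initialization required in Step 0. Put $\hat C=C\times\{0\}$ and
\[
\hat F(y,t)=\Bigl(F(y)+\frac t\Lambda\bigl(F(y_0)-F(x_0)\bigr),\ 0\Bigr).
\]
This operator is $\ell$-Lipschitz for large $\Lambda$, and it is linear if $F$ is. Since $(\hat F+\cN_{\hat C})(y,0)=(F+\cN_C)(y)\times\R$, the origin remains the unique solution and still satisfies \eqref{WM}. Start from $\hat x_0=\hat y_0=(x_0,\Lambda)$. Then $\hat F(\hat y_0)=(F(y_0),0)$, and induction gives $\hat y_n=(y_n,0)$ and $\hat x_n=(x_n,\beta^n\Lambda)$ for $n\ge1$.

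Below we identify $\R^2$ with $\mathbb C$. We take $\theta=2\pi/M$ for a large even integer $M$, write $z^t=e^{it\theta}$, and set $h=(z-1)/(z-\beta)$. As $\theta\to0$,
\begin{equation}\label{taylor}
zh=\frac{i\theta}\alpha+\frac{c}{\alpha^2}\theta^2+O(\theta^3).
\end{equation}

\subsection{A linear problem on a polygonal cone}
Suppose that the first inequality in \eqref{nec} fails. Choose $\lambda\in(0,\ell)$ with $\sigma(1+\alpha\lambda)^2+\alpha^2\lambda>c$. In $\mathbb C\times\R$ define
\[
y_n=(z^n,1),\qquad d_n=(hz^n,0),\qquad F(u,s)=(fu,\chi s),
\]
where $f=-zh-\lambda z^{3/2}$ and $\chi=\lambda\cos(\theta/2)$. Let $C$ be the convex cone generated by the $y_n$. For large $M$ we have $\re f<0$, $\chi>0$ and $\|F\|=\max\{|f|,\chi\}<\ell$.

The first relation in \eqref{orbit} holds by the definition of $h$. Moreover, $-d_{n+1}-F(y_n)=\xi_{n+1}$ with $\xi_n=(\lambda z^{n+1/2},-\chi)$, and
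\[
\ip{\xi_n}{y_k}=\lambda\cos\bigl((k-n-\tfrac12)\theta\bigr)-\lambda\cos(\theta/2)\le0,
\]
with equality for $k=n$. Thus $\xi_n\in\cN_C(y_n)$, and \eqref{orbit} holds.

To verify \eqref{WM}, let $t=(iz^{1/2},0)$ be the unit vector pointing from $y_0$ to $y_1$. By \eqref{taylor},
\begin{align*}
\mu&:=\re f+\chi=(\lambda-c/\alpha^2)\theta^2+O(\theta^3),\\
\gamma&:=-\ip{F(y_0)}{t}=\im(z^{1/2}h+\lambda z)=(1/\alpha+\lambda)\theta+O(\theta^2).
\end{align*}
Our choice of $\lambda$ gives $\mu+\sigma\gamma^2>0$ for large $M$. Also $0<\gamma\le|f|$. We claim that
\begin{equation}\label{strict}
\ip vy+\sigma\|v\|^2>0\qquad\text{for all }y\in C\setminus\{0\},\ v\in F(y)+\cN_C(y).
\end{equation}
Together with $F(0)=0$, this gives $\cS=\cS_\sigma=\{0\}$. By homogeneity we may take $y=(u,1)$, so that $|u|\le1$. Normal vectors to a cone at $y$ are orthogonal to $y$, and hence
\[
\ip vy=(\re f)|u|^2+\chi\ge\mu .
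\]

If $y$ is an interior point of $C$, then $v=F(y)$. The left side of \eqref{strict} is then at least $(\re f+\sigma|f|^2)|u|^2+\chi$. This affine function of $|u|^2\in[0,1]$ is positive, since its endpoint values are $\chi>0$ and $\mu+\sigma|f|^2>0$.

If $y$ is a boundary point, rotational symmetry lets us assume that $y=y_0+st$ with $0\le s<\|y_1-y_0\|$. Then $t$ is a feasible direction at $y$, so
\[
\|v\|\ge-\ip vt\ge-\ip{F(y)}t=\gamma-s\re f\ge\gamma .
\]
The left side of \eqref{strict} is therefore at least $\mu+\sigma\gamma^2>0$. This proves the claim.

\subsection{A cycle with an alternating component}
Now suppose that the first inequality in \eqref{nec} holds and the second fails. Then $c>0$, and $c/\beta^2<2/b$ by \eqref{ids}. Choose $\lambda$ with $c/\beta^2<\lambda<\min\{\ell,2/b\}$. Put $\omega=2/b-\lambda>0$ and define $\eta>0$ by $2\omega\eta^2=\lambda(1-\cos\theta)$. In $\mathbb C\times\R$ let
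\[
u_n=\bigl(z^n,(-1)^n\eta\bigr),\qquad \tilde d_n=\bigl(hz^n,\tfrac2b(-1)^n\eta\bigr),\qquad a_n=\bigl(\lambda z^n,-\omega(-1)^n\eta\bigr),
\]
and let $A(\zeta,s)=(-z(h+\lambda)\zeta,\lambda s)$. Then $\|A\|<\ell$ for large $M$, and substitution gives
\[
u_{n+1}-u_n=\tilde d_{n+1}-\beta\tilde d_n,\qquad -\tilde d_{n+1}-Au_n=a_{n+1}.
\]
The number $\ip{a_n}{u_n-u_{n+k}}$ equals $\lambda(1-\cos k\theta)$ for even $k$ and $\lambda(\cos\theta-\cos k\theta)$ for odd $k$. Since $M$ is even, it is always nonnegative. Hence
\begin{equation}\label{normal}
\ip{a_n}{u_k}\le\ip{a_n}{u_n}=\lambda-\omega\eta^2=:\chi\qquad\text{for all }n,k.
\end{equation}
The number $\mu:=\chi+\ip{Au_n}{u_n}$ does not depend on $n$. By \eqref{taylor},
\[
\mu=\lambda(1-\cos\theta)+(\lambda-\omega)\eta^2-\re(zh)
=\Bigl(\frac{\lambda}{2(2-b\lambda)}-\frac c{\alpha^2}\Bigr)\theta^2+O(\theta^3).
\]
The bracket is strictly increasing in $\lambda$, and by \eqref{ids} it vanishes at $\lambda=c/\beta^2$. We can therefore fix $M$ so that $\mu>0$ and $\|A\|<\ell$.

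For $H>0$ let $y_n=(u_n,H)\in\R^4$ and $d_n=(\tilde d_n,0)$, and let $C$ be the convex cone generated by the $y_n$. On $C$ define $F(0)=0$ and
\[
F(u,s)=\Bigl(Au,\ \frac{\mu s}{H^2}-\frac{\ip{Au}u}{s}\Bigr)\qquad(s>0).
\]
On $C$ we have $\|u\|\le\|u_0\|s/H$. So the last component of $F$ is continuous at $0$, and its gradient is $O(1/H)$ uniformly on the convex set $C\setminus\{0\}$. For large $H$, the Lipschitz constant of $F$ on $C$ is thus less than $\ell$. We extend $F$ to $\R^4$ as $F\circ P_C$.

We have $F(y_n)=(Au_n,\chi/H)$. Hence $-d_{n+1}-F(y_n)=(a_{n+1},-\chi/H)$, which lies in $\cN_C(y_{n+1})$ by \eqref{normal}. So \eqref{orbit} holds. Finally, for $y=(u,s)\in C\setminus\{0\}$ and $v\in F(y)+\cN_C(y)$ we have $\ip vy=\mu s^2/H^2>0$. Thus $\cS=\cS_0=\cS_\sigma=\{0\}$, and Theorem \ref{th:cycle} is proved.\qed

\subsection{The exact region}
Given $L$ and $\rho$, call $(\alpha,\tau)$ \emph{admissible} if Algorithm \ref{alg} with $\tau_n\equiv\tau$ gives $v_n\to0$ for every problem satisfying (C1)--(C3), in every dimension and from every $x_0$.

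\begin{cor}\label{cor:exact}
\begin{itemize}
\item[(i)] If $\alpha\ge1/2$ or $\rho=0$, then $(\alpha,\tau)$ is admissible if and only if \eqref{A} holds. In particular, $(1/2,\tau)$ is admissible if and only if \eqref{region} holds.
\item[(ii)] An admissible pair exists if and only if $\rho L<1$. Every admissible pair has $\alpha<1-\rho L$, and $(\alpha,1/L)$ is admissible whenever $\alpha<(1-\rho L)/7$.
\end{itemize}
\end{cor}
\begin{proof}
On a cycle from Theorem \ref{th:cycle}, $v_n$ lies in a finite union of closed sets $T(y_k)$, none of which contains $0$. So every admissible pair satisfies both inequalities in \eqref{nec}. When $\alpha\ge1/2$ or $\rho=0$, these two inequalities together are equivalent to \eqref{A}, and (i) follows from Theorem \ref{th:main}.

In general, \eqref{nec} gives $\alpha<2/3$ and $\rho L=\sigma\ell\le c^2/\beta^2$. Since $\beta^3-c^2=\alpha^2(\frac34-\alpha)>0$, we obtain $\rho L<1-\alpha$. The rest of (ii) is Theorem \ref{th:main} under \eqref{B}.
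\end{proof}

\section{Conclusions and further directions}\label{sec:con}
We extended the convergence theorem of \cite{CLY} from monotone to weak Minty problems and showed that \eqref{region} is necessary and sufficient. Reducing the averaging weight extends the method to every $\rho<1/L$.

Three questions are not settled here. For $\alpha<1/2$ and $\rho>0$, a gap remains between our sufficient conditions and the necessary conditions \eqref{nec}. The operators in Section \ref{sec:ex} are not monotone, so they do not rule out larger steps for monotone problems. Finally, rule \eqref{rule} needs a global Lipschitz constant to exist and never increases the step size. It would be useful to treat $\rho>0$ and general $g$ with rules that allow growth, such as those in \cite{CLY,STV}.

\end{document}
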